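\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\PB{\mathrm{P_B}}
\def\Pf{\mathrm{P_f}}
\def\PP{\mathbb{P}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\cl}{cl}

\title{A Second-Order Converse for Belief Propagation over the Binary Erasure Channel on Arbitrary Tanner Graphs with Linearly Many Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) decoding of binary linear codes of blocklength $n$ over the binary erasure channel is studied.
Cycles, degrees, punctured nodes and the number of iterations are unrestricted.
It is shown that if the Tanner graph has at most $\kappa n$ checks for a constant $\kappa$, then the second-order coding rate is strictly worse than the optimal one at every fixed block error probability.
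The dispersion exceeds the channel dispersion by at least a positive constant, which depends only on $\kappa$ and the erasure probability.
This follows from a bound on overhead.
At rates bounded away from $0$ and $1$, a graph with $M=o(n^{4/3})$ checks needs $\Omega(\sqrt n\,(n/M)^{3/2})$ received bits beyond the dimension of the code to reach any fixed failure probability below $1/2$.
For $M=O(n)$ this order is tight up to a factor $\ln^2 n$.
For graphs without punctured nodes, bounded overhead requires $\exp(\Omega(n^{1/3}))$ checks.
The constants obtained are small and are not optimized.
\end{abstract}

\section{Introduction}
This paper concerns the highest rate at which belief propagation (BP) can decode over the binary erasure channel (BEC) at a given blocklength.
Let $\epsilon\in(0,1)$ denote the erasure probability, let $V:=\epsilon(1-\epsilon)$, and let $Q$ denote the tail of the standard normal distribution.
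The best rate of a code of blocklength $n$ and fixed block error probability $\delta$ is given by the \textit{normal approximation}~\cite{PPV}
\begin{equation}
1-\epsilon-\sqrt{\frac Vn}\,Q^{-1}(\delta)+O\left(\frac1n\right).\label{normal}
\end{equation}
The constant $V$ is called the channel dispersion.
Low-density parity-check (LDPC) codes attain the first two terms of~\eqref{normal} when they are decoded optimally~\cite{LE}.

Finite-length performance under BP has mostly been analyzed one ensemble at a time.
The scaling law of~\cite{AMRU} describes a fixed ensemble near its threshold, and it is used in~\cite{AMU} to optimize degree distributions.
Mori, Tanaka, Kasai and Sakaniwa~\cite{MTKS} calculated the coefficient of $1/n$ in the bit error probability of irregular expurgated ensembles after $t$ iterations.
They proposed optimization at finite $n$ and $t$ as a next problem.
Such analyses do not tell how far optimization can go, because the degrees, the expurgation and the whole structure of the graph may change with $n$.

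The order of the second term of~\eqref{normal} is nearly within reach of simple decoders.
LT codes come within $O(\ln^2n/\sqrt n)$ of capacity under BP~\cite{Luby}, and polar codes with large kernels approach the exponent $1/2$~\cite{FHMV}.
Known converse results concern other quantities.
These include the density of a code~\cite{SU}, the degrees~\cite{KU} and the number of iterations~\cite{SW} of capacity-approaching ensembles, and the use of redundant checks against worst-case erasures~\cite{SV} or for random regular codes~\cite{Zhu}.
To our knowledge, no earlier result separates BP from~\eqref{normal} for all graphs of linear size.

In this paper, such a separation is proved.
Consider any Tanner graph with $n$ transmitted nodes, any number of punctured nodes, and $M\le\kappa n$ checks.
We show that if BP has block error probability at most a fixed $\delta\in(0,1)$ after any number of iterations, then the true rate satisfies
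\begin{equation}
R\le 1-\epsilon-\frac{\theta(\delta)}{\sqrt n}+o\left(\frac1{\sqrt n}\right),\label{main}
\end{equation}
where, for a constant $c=c(\epsilon,\kappa)>0$,
\begin{equation}
\theta(\delta)>\max\left\{\sqrt V\,Q^{-1}(\delta),\ \sqrt{V+c^2}\,Q^{-1}(\delta)\right\}.\label{theta}
\end{equation}
The bound holds for each individual graph.
It therefore applies to irregular, protograph, spatially coupled, repeat-accumulate and fixed-length LT codes alike.
It also applies after the expurgation of~\cite{MTKS}, which adds checks of degree one.

In Section~\ref{sec:outline}, the problem is reduced to the construction of a test which leaves many positions unread.
In Section~\ref{sec:general}, such a test is constructed for arbitrary Tanner graphs.
In Section~\ref{sec:unpunctured}, a second test gives a much better dependence on $M$ for graphs without punctured nodes.
In Section~\ref{sec:rate}, the bound~\eqref{main} and lower bounds on $M$ are derived.
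Section~\ref{sec:conclusion} lists the questions left open.

\section{Outline of derivation of lower bounds}\label{sec:outline}
A Tanner graph $G$ has $M$ checks, transmitted variable nodes $[n]:=\{1,\dotsc,n\}$, and possibly punctured variable nodes $n+1,n+2,\dotsc$, which are never transmitted.
Below, ``node'' means variable node, and a transmitted node is also called a position.
A check is identified with the set of its neighbors.
Parallel edges are cancelled in pairs, which can only help BP.
An assignment of bits to the nodes is valid if every check sums to zero, and the code consists of the restrictions of the valid assignments to $[n]$.
Let $k$ denote its dimension, and let $R:=k/n$ and $r:=n-k$.
Every dual codeword is a sum of checks, so that $r\le M$.

Let $e_u$ denote the linear form which maps a valid assignment to its value at node $u$.
For a set $X$ of nodes, let $\rk(X)$ be the dimension of the span of $\{e_u:u\in X\}$, and let $\cl(X)$ be the set of all nodes whose forms lie in this span.
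The nullity $\nul(X):=|X|-\rk(X)$ increases by $0$ or $1$ when a node is added to $X$.
The set of erased positions is denoted by $S$, and $\bar S:=[n]\setminus S$.

The \textit{peeling decoder} starts from a set of known nodes and repeatedly uses a check with exactly one unknown node.
That node, the \textit{output} of the check, becomes known.
The other nodes of the check are its \textit{inputs}.
The final known set does not depend on the order of the steps, and it grows with the initial set.
BP recovers no more than peeling, whatever its schedule and number of iterations~\cite{MCT}.
Hence it suffices to study peeling from $\bar S$, which is said to succeed if all of $[n]$ becomes known.
The only property of the decoder used in this section is that success implies $\rk(\bar S)=k$.

For an integer $0\le x\le r$, let $\Pf(x)$ denote the failure probability when $S$ is uniform among the sets of size $r-x$.
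Then $k+x$ bits are received, and $x$ is called the \textit{overhead}.

We use the fact that a hypergeometric variable $B$ is distributed as a sum of independent Bernoulli variables~\cite{VM}.
If $B$ has mean $\mu$ and variance $\sigma^2$, the Chernoff bound therefore gives
\begin{equation}
\PP(B\le\mu/2)\le e^{-\mu/8}.\label{chernoff}
\end{equation}
By the Berry--Esseen theorem, the distribution function of $B$ is within $1/\sigma$ of the normal one with the same mean and variance.

The derivation rests on a conflict between two facts.
First, a code with small overhead permits almost no decoding when slightly fewer than $k$ bits are received.
This is a finite-length form of the area theorem (see~\cite{MMU}).
Second, whether BP makes substantial progress can be tested without reading many of the positions, and such a test cannot count the erasures accurately.
The principle that an algorithm which reads few bits is weakly correlated with majority comes from the analysis of Boolean functions~\cite{BKS,OS}.

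Fix integers $g\ge0$ and $J$ with
\begin{equation}
1\le J\le\min\{k,r\}/20.\label{Jrange}
\end{equation}
The parameter $g$ is zero except in Section~\ref{sec:unpunctured}.
We call $S$ \textit{rich} if there is a set $K\subseteq S$ such that
\begin{equation*}
\rk(\bar S\cup K)\le\rk(\bar S)+g,\qquad \nul(\bar S\cup K)\ge J.
\end{equation*}
In particular, $S$ is rich if $|S\cap\cl(\bar S)|\ge J$, that is, if the received bits determine at least $J$ erased bits.

\begin{lemma}\label{area}
Let $d$ be an integer with $1\le d\le J$ and $dJ\ge8r(x+g)$.
A uniform set of size $r-x+d$ is rich with probability at most $\Pf(x)+e^{-dJ/(32r)}$.
\end{lemma}
\begin{proof}
The assumptions imply $x\le J/8$.
Let $S$ be the uniform set, and delete $d$ uniformly chosen elements to obtain a uniform set $S'$ of size $r-x$.
For each rich $S$, fix a set $K$ as in the definition, and put $K':=K\setminus S'$.

Suppose that $S$ is rich and that decoding succeeds on $S'$.
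Then $\nul(\bar S')=x$.
Since $\bar S\subseteq\bar S'$, we have $\nul(\bar S)\le x$, and hence $|K|\ge J-x\ge J/2$.
Since $\bar S\cup K'\subseteq\bar S'$, we also have
\begin{equation*}
x\ge\nul(\bar S\cup K')\ge|K'|-g.
\end{equation*}
Given a rich $S$ with $|K|\ge J/2$, the variable $|K'|$ is hypergeometric with mean $d|K|/|S|\ge dJ/(4r)\ge2(x+g)$.
By~\eqref{chernoff}, richness of $S$ and success on $S'$ occur together with probability at most $e^{-dJ/(32r)}$.
\end{proof}

Next we define tests.
For $r-J\le s\le r+J$, let $S$ be a uniform set of size $s$, and let $S_0$ be a uniform subset of $S$ of size $r-2J$.
The elements of $S\setminus S_0$ are called \textit{concealed erasures}.
Their number is between $J$ and $3J$.
Consider a randomized algorithm which is given $G$ and $S_0$, but not $s$.
It may \textit{read} a position outside $S_0$, and thereby learn whether that position is erased.
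In the end it accepts or rejects.
The algorithm is called a \textit{test} if it has the following properties for every such $s$.
\begin{enumerate}
\item[(a)] It reads at most $k/2$ positions.
\item[(b)] It accepts whenever the decoder succeeds on $S$.
\item[(c)] The probability that it accepts while $S$ is not rich is at most $2e^{-J}$.
\end{enumerate}
Let $\pi(s)$ denote its acceptance probability.

\begin{lemma}\label{sampling}
If (a) holds and $r-J\le s\le s+d\le r+J$, then
\begin{equation*}
\pi(s)-\pi(s+d)\le1-2Q\left(\frac{2d}{\sqrt J}\right)+\frac6{\sqrt J}.
\end{equation*}
\end{lemma}
\begin{proof}
By adding reads whose answers are ignored, we may assume that exactly $\ell:=\lfloor k/2\rfloor$ distinct positions are read.
The law of $S_0$ does not depend on $s$.
Given $S_0$, the $m:=s-r+2J$ concealed erasures are placed uniformly among $N:=k+2J$ positions.
Whatever $S_0$ and the random choices of the algorithm are, the answers are distributed as $\ell$ draws without replacement from an urn with $m$ marked balls out of $N$.
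Let $B_m$ denote the number of marked balls drawn.
Given $B_m$, the order of the answers is uniform.
Hence $\pi(s)=\mathbb{E}[\phi(B_m)]$ for a function $\phi$ with values in $[0,1]$ which does not depend on $s$.

The ratio
\begin{equation*}
\frac{\PP(B_{m+1}=y)}{\PP(B_m=y)}=\frac{m+1}{m+1-y}\cdot\frac{N-m-\ell+y}{N-m}
\end{equation*}
increases with $y$.
The values $y$ with $\PP(B_m=y)>\PP(B_{m+d}=y)$ thus form an initial interval.
Marking $d$ more balls gives a coupling with $B_m\le B_{m+d}\le B_m+d$.
Therefore
\begin{align*}
\pi(s)-\pi(s+d)&\le\max_y\left[\PP(B_m\le y)-\PP(B_{m+d}\le y)\right]\\
&\le\max_y\PP(y-d<B_m\le y)\\
&\le1-2Q\left(\frac d{2\sigma}\right)+\frac2\sigma,
\end{align*}
where $\sigma^2$ is the variance of $B_m$.
From~\eqref{Jrange} we have $0.43\le\ell/N\le1/2$ and $m/N\le0.15$, so that
\begin{equation*}
\sigma^2=m\,\frac\ell N\left(1-\frac mN\right)\frac{N-\ell}{N-1}\ge\frac J9.\qedhere
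\end{equation*}
\end{proof}

The two lemmas combine as follows.

\begin{lemma}\label{reduction}
Suppose that a test exists, and let $\Delta:=J^{3/2}/r$.
Then, for $0\le x\le r$,
\begin{equation}
\Pf(x)\ge Q\left(\frac{16(x+g)}\Delta\right)-\frac{33\ln(\Delta+2)}\Delta.\label{red}
\end{equation}
\end{lemma}
\begin{proof}
Note that $\Delta\le\sqrt J$.
Let
\begin{equation*}
d:=\left\lceil\frac{8r}J\bigl(x+g+4\ln(\Delta+2)\bigr)\right\rceil.
\end{equation*}
We claim that $\Pf(x)\ge Q(2d/\sqrt J)-4/\Delta$.
If $d>J$, the right-hand side is negative.
If $d\le J$, then $x\le J/8$, and both lemmas apply.
Property (b), property (c) and Lemma~\ref{area} give
\begin{align*}
\pi(r-x)&\ge1-\Pf(x),\\
\pi(r-x+d)&\le\Pf(x)+\frac1{\Delta+2}+2e^{-J}.
\end{align*}
Substituting these in Lemma~\ref{sampling} and using $2e^{-J}\le1/\sqrt J$ proves the claim.
Finally,
\begin{equation*}
\frac{2d}{\sqrt J}\le\frac{16(x+g)}\Delta+\frac{64\ln(\Delta+2)+2}\Delta,
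\end{equation*}
and $|Q'|\le0.4$ gives~\eqref{red}.
\end{proof}

The right-hand side of~\eqref{red} increases with $\Delta$.
It remains to construct tests with $J$ as large as possible.

\section{$\Pf(x)$ for arbitrary Tanner graphs}\label{sec:general}
Let $g=0$ and $R_0\le R\le1-R_0$, where $R_0>0$.
Define
\begin{equation}
W:=\left\lceil\frac{5\cdot10^5M}{R_0^3\,n}\right\rceil,\qquad
J:=\left\lfloor\frac k{30W}\right\rfloor,\label{WJ}
\end{equation}
and assume for now that $J\ge1$.
Since $M\ge r\ge R_0n$, condition~\eqref{Jrange} holds.
Moreover, $JW\ge R_0n/60$.

A test cannot simply follow the decoder, because the decoder may use all received bits to compute punctured nodes before it recovers any erased position.
Instead, our test assumes that all unread positions are received, and it verifies small parts of the resulting computation.

The test has $5J$ rounds.
At the beginning of a round, let $P$ be the set of positions which have been read and found to be received.
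Let $U$ be the set of unread positions outside $S_0$.
Run peeling from $P\cup U$, choosing the checks by a fixed rule.
If some position of $[n]$ remains unknown, reject.

Otherwise, attach a set $L(u)\subseteq U$ to each known node $u$.
Put $L(u):=\emptyset$ for $u\in P$ and $L(u):=\{u\}$ for $u\in U$.
For the output $u$ of a used check, let $L(u)$ be the symmetric difference of the sets of its inputs.
By induction,
\begin{equation}
e_u+\sum_{z\in L(u)}e_z\in\operatorname{span}\{e_z:z\in P\}.\label{expr}
\end{equation}
For a used check $b$, let $L(b)$ be the union of the sets of its inputs.
It contains the set of its output.
The round is now of one of two types.

\textit{Type 1: every used check $b$ has $|L(b)|\le W$.}
If this is the $i$-th round, let $u$ be the $i$-th element of $S_0$, and read $L(u)$.
The node $u$ is the output of a used check, so that $|L(u)|\le W$.

\textit{Type 2: otherwise.}
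Let $a$ be the first used check with $|L(a)|>W$.
Every input $v$ of $a$ has $|L(v)|\le W$.
Write $a=\{v_1<\dotsb<v_h\}$ with output $v_o$, and list the inputs in the order
\begin{equation*}
v_1,v_2,\dotsc,v_{o-1},\ v_h,v_{h-1},\dotsc,v_{o+1}.
\end{equation*}
Take the shortest initial segment of this list whose sets have a union $X$ with $|X|>W$.
Then $|X|\le2W$.
The inputs in this segment are called \textit{selected}.
Draw a pair $\{y,y'\}$ uniformly from the two-element subsets of $X$, and define a check $b$ with inputs $v,v'$ as follows.
\begin{itemize}
\item Suppose that no selected input has both $y$ and $y'$ in its set.
Let $b:=a$, and take selected inputs $v,v'$ with $y\in L(v)$ and $y'\in L(v')$.
Read $X$.
\item Otherwise, let $b$ be the first used check whose output has both $y$ and $y'$ in its set.
This check is used before $a$, so that $|L(b)|\le W$.
None of its inputs has both $y$ and $y'$ in its set.
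Take inputs $v,v'$ of $b$ with $y\in L(v)$ and $y'\in L(v')$.
Read $X\cup L(b)$.
\end{itemize}
In both cases,
\begin{equation}
L(v)\cap\{y,y'\}=\{y\},\qquad L(v')\cap\{y,y'\}=\{y'\}.\label{separate}
\end{equation}
The test accepts if it has not rejected in any of the $5J$ rounds.

A round of type 1 which finds no erasure shows that an erased position is determined.
A round of type 2 shows no such thing directly, and it is handled by counting.
The idea is that there are about $W^2/2$ or more choices of the pair, whereas the effect of erasing the pair can be undone by naming a single check.
This kind of encoding argument is familiar from, for example,~\cite{ALWZ}.

For a set $F$ of nodes, the two \textit{$F$-ends} of a check $\{v_1<\dotsb<v_h\}$ are the longest initial run and the longest final run of $v_1,\dotsc,v_h$ contained in $F$.
A pair $(S,Y)$ with $|S|=s$, $Y\subseteq\bar S$ and $|Y|=2J$ is called \textit{exceptional} if the set $F:=\cl(\bar S)$ has the following two properties.
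\begin{enumerate}
\item[(i)] $|S\cap F|<J$.
\item[(ii)] There are at most $J$ checks such that the union $E$ of their $F$-ends satisfies $Y\subseteq\cl((\bar S\setminus Y)\cup E)$.
\end{enumerate}

\begin{lemma}\label{count}
The number of exceptional pairs is at most
\begin{equation*}
\binom n{s+2J}\left(\frac{128\,eM}J\right)^J.
\end{equation*}
\end{lemma}
\begin{proof}
First specify the set $S\cup Y$.
Next specify the set of checks in (ii).
Since $J\le M$, there are at most $(eM/J)^J$ choices for it.

We now reconstruct $F$.
Start with $F':=\cl(\bar S\setminus Y)$, which is determined by $S\cup Y$.
Go through the specified checks in a fixed order, and scan each of them first from the left and then from the right.
In a scan, find the first node $w$ of the check outside $F'$.
If it exists and lies in $F$, replace $F'$ by $\cl(F'\cup\{w\})$ and repeat.
Otherwise, end the scan.
At that moment, $F'$ contains the corresponding $F$-end.

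This procedure can be carried out without knowing $F$ if the number of replacements in each scan is given.
Every replacement increases $\rk(F')$ by one and preserves $F'\subseteq F$.
Initially $\rk(F)-\rk(F')\le|Y|=2J$.
Thus we need at most $2J$ nonnegative integers with sum at most $2J$, for which there are at most $\binom{4J}{2J}\le16^J$ choices.
By (ii), the final $F'$ contains $Y$, and hence equals $F$.

Finally, $Y$ is a subset of $F\cap(S\cup Y)$.
This set is now known, and by (i) it has fewer than $3J$ elements.
This leaves at most $8^J$ choices for $Y$, which then determines $S$.
\end{proof}

\begin{lemma}\label{test1}
The algorithm of this section is a test.
\end{lemma}
\begin{proof}
Each round reads at most $3W$ positions, and $15JW\le k/2$.
This proves (a).
In every round $\bar S\subseteq P\cup U$, so that the algorithm never rejects when peeling from $\bar S$ succeeds.
This proves (b).

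For (c), suppose that the algorithm accepts and that $S$ is not rich.
Then $F:=\cl(\bar S)$ satisfies (i).
Call a round \textit{clean} if it reads no erasure.
No position is read twice, and there are at most $3J$ concealed erasures.
Hence at least $2J$ rounds are clean.
By~\eqref{expr}, a clean round of type 1 has $u\in S\cap F$, and different rounds have different $u$.
By (i), at least $J$ clean rounds are therefore of type 2.
Let $Y$ be the union of the pairs drawn in the first $J$ of them.
Then $Y\subseteq\bar S$ and $|Y|=2J$.

We show that the checks $b$ of these $J$ rounds satisfy (ii).
Consider one of the rounds.
If $b=a$, all selected inputs lie in $F$ by~\eqref{expr}, and they consist of an initial run and a final run of $a$.
If $b\ne a$, all nodes of $b$ lie in $F$.
In both cases, $v$ and $v'$ lie in the $F$-ends of $b$.
Let $P^+$ denote the set $P$ after the round.
From~\eqref{expr} and~\eqref{separate},
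\begin{equation*}
y,y'\in\cl\bigl((P^+\setminus\{y,y'\})\cup\{v,v'\}\bigr).
\end{equation*}
The pairs of later rounds are still unread at this time, so that $P^+\setminus\{y,y'\}$ meets $Y$ only in pairs of earlier rounds.
Induction over the rounds gives (ii).
Thus $(S,Y)$ is exceptional.

Now fix $S$, $S_0$ and a set $Y_0$, and consider the event $Y=Y_0$.
Call a round \textit{relevant} if it is of type 2 and its set $X$ meets $Y_0$.
Relevance is decided before the pair is drawn.
The sets $X$ of different rounds are disjoint, because each is read in its own round.
Hence, if $Y=Y_0$, there are exactly $J$ relevant rounds, and in each of them the pair drawn equals $X\cap Y_0$.
Given the past, each such draw has probability at most $\binom{W+1}2^{-1}\le2/W^2$.
The event $Y=Y_0$ therefore has probability at most $(2/W^2)^J$.

We sum over the exceptional pairs, using Lemma~\ref{count}.
Since $s\ge R_0n/2$, we have $\binom n{s+2J}/\binom ns\le(n/s)^{2J}\le(4/R_0^2)^J$.
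The probability in (c) is thus at most
\begin{equation*}
\left(\frac{1024\,eM}{R_0^2JW^2}\right)^J
\le\left(\frac{61440\,eM}{R_0^3\,nW}\right)^J\le e^{-J},
\end{equation*}
where we used $JW\ge R_0n/60$ and~\eqref{WJ}.
\end{proof}

\begin{theorem}\label{general}
For every $R_0\in(0,1/2]$ there is a constant $C$ with the following property.
Let $G$ be any Tanner graph with $n$ transmitted nodes, any number of punctured nodes, $M$ checks, and rate $R\in[R_0,1-R_0]$.
Let $D:=\sqrt n\,(n/M)^{3/2}$.
Then BP with any number of iterations satisfies, for $0\le x\le r$,
\begin{equation*}
\Pf(x)\ge Q\left(\frac{Cx}D\right)-\frac{C\ln(D+2)}D.
\end{equation*}
\end{theorem}
\begin{proof}
We have $W\le10^6M/(R_0^3n)$.
If $J=0$ in~\eqref{WJ}, then $n^2/M$, and hence $D$, is bounded in terms of $R_0$.
The claim is then trivial for large $C$.
Otherwise $J\ge R_0^4n^2/(6\cdot10^7M)$, so that $\Delta\ge J^{3/2}/n\ge c_0D$ for some $c_0=c_0(R_0)\in(0,1)$.
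Lemmas~\ref{reduction} and~\ref{test1} give the result.
\end{proof}

\section{$\Pf(x)$ for graphs without punctured nodes}\label{sec:unpunctured}
When all nodes are transmitted, the dependence on $M$ becomes logarithmic, and the decoder may also be strengthened.
An \textit{inactivation} treats an unknown bit as a symbolic variable, so that peeling can continue~\cite{BM}.
Fix an order of the positions, independently of the erasures.
Whenever peeling stops, the decoder inactivates the first unknown position in this order.
It succeeds if peeling finishes after at most $g$ inactivations and $\rk(\bar S)=k$.
The case $g=0$ is ordinary peeling.
By relabeling, we take the order to be $1,2,\dotsc,n$.

Let $R\ge R_0>0$ and $r\ge1$, and put $\Lambda:=\ln(eM/r)\ge1$.
Choose $\eta=\eta(R_0)\in(0,1/4)$ such that
\begin{equation}
4\eta\left(2+\ln\frac1{4\eta}\right)\le\frac{R_0}{160},\label{eta}
\end{equation}
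and let $J:=\lfloor\eta r/\Lambda\rfloor$.
Then $J\le R_0r/1280$.
Assume for now that $J\ge1$ and $g\le J$.
Condition~\eqref{Jrange} then holds.

The test first reads the positions of $I:=\{1,\dotsc,\lfloor k/4\rfloor\}$ outside $S_0$.
An erasure is called \textit{visible} if it belongs to $S_0$ or has been read.
The test maintains a set $A$, initially empty, and repeats the following.
\begin{itemize}
\item Suppose that some check $a\not\subseteq A$ has at most one visible erasure in $a\setminus A$.
Select the first such check.
If the union of all checks selected so far, including $a$, has more than $k/4$ elements, abort.
Otherwise, read the unread positions of $a\setminus S_0$.
If $a\setminus A$ contains at most one erasure, replace $A$ by $A\cup a$, and call $a$ \textit{completed}.
\item Suppose that there is no such check.
If $g$ inactivations have been made, reject.
Otherwise, inactivate the first erased position in $I\setminus A$ by adding it to $A$.
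If there is no such position, abort.
\end{itemize}
The test accepts as soon as it aborts or has completed $J$ checks.

\begin{lemma}\label{test2}
The algorithm of this section is a test.
\end{lemma}
\begin{proof}
Property (a) holds by construction.
For (b), note that each erased position enters $A$ by a peeling step or by an inactivation.
When no check can be selected, every check is contained in $A$ or has at least two erasures outside $A$.
Peeling has then stopped with unknown set $S\setminus A$, which is nonempty because $|S\cap A|\le J+g<|S|$.
By induction, the algorithm makes the same inactivations as the decoder.
It therefore rejects only if the decoder fails.

For (c), suppose first that $J$ checks are completed, and let $K:=S\cap A$.
The bits of $K$ are determined by $\bar S$ and at most $g$ inactivated bits, so that $\rk(\bar S\cup K)\le\rk(\bar S)+g$.
Each completed check contains a position outside all earlier completed checks.
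These checks are thus linearly independent, and they are contained in $\bar S\cup K$.
Hence $\nul(\bar S\cup K)\ge J$, and $S$ is rich.

It remains to bound the probability of aborting.
Every selection which does not abort either completes a check or reads a new concealed erasure.
There are thus at most $4J$ selections.
Apart from inactivated positions, each selection adds at most one element of $S_0$ to the union of the selected checks.
This union therefore contains at most $4J+g\le5J$ elements of $S_0$.
Similarly, if $I\setminus A$ has no erased position, then $|I\cap S_0|\le2J$.

Consequently, an abort requires $|X\cap S_0|\le5J$, where $X$ is either $I$ or a union of at most $4J$ checks with $|X|>k/4$.
Every such set has $|X|\ge k/5$.
For a fixed one, $|X\cap S_0|$ is hypergeometric with mean at least $R_0r/10\ge10J$.
By~\eqref{chernoff}, it is at most $5J$ with probability at most $e^{-R_0r/80}$.
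The number of these sets is at most $1+(eM/(4J))^{4J}$.
Since $z\ln(eM/z)$ increases on $(0,M]$, condition~\eqref{eta} gives
\begin{equation*}
4J\ln\frac{eM}{4J}\le\frac{4\eta r}\Lambda\left(\Lambda+\ln\Lambda+\ln\frac1{4\eta}\right)\le\frac{R_0r}{160}.
\end{equation*}
The probability of aborting is at most $2e^{-R_0r/160}\le2e^{-J}$.
\end{proof}

\begin{theorem}\label{unpunctured}
For every $R_0\in(0,1)$ there is a constant $C$ with the following property.
Let $G$ be any Tanner graph without punctured nodes, with $M$ checks and rate $R\in[R_0,1)$.
Let $D:=\sqrt r/(\ln(eM/r))^{3/2}$.
Then peeling with at most $g$ inactivations in a fixed order satisfies, for $0\le x\le r$,
\begin{equation*}
\Pf(x)\ge Q\left(\frac{C(x+g)}D\right)-\frac{C\ln(D+2)}D.
\end{equation*}
\end{theorem}
\begin{proof}
If $J=0$, then $D\le\eta^{-1/2}$, and the claim is trivial for large $C$.
Otherwise $\Delta\ge(\eta/2)^{3/2}D$, and it suffices to prove~\eqref{red}.
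For $g\le J$, it follows from Lemmas~\ref{reduction} and~\ref{test2}.
For $g>J$, we have $g/\Delta\ge\Delta$, and the right-hand side of~\eqref{red} is negative.
\end{proof}

\section{Coding rate and number of checks}\label{sec:rate}
In this section, we return to the $\text{BEC}(\epsilon)$.
Let $\PB(G,\epsilon,t)$ denote the probability that some transmitted bit is unknown after $t$ BP iterations on $G$, where $t=\infty$ is allowed.
Let $Z_1$ and $Z_2$ be independent standard normal variables, and let $Z_2^+:=\max\{Z_2,0\}$.

\begin{theorem}\label{rate}
For every $\epsilon\in(0,1)$ and $\kappa>0$ there are constants $c,C>0$ such that every Tanner graph with $n\ge2$ transmitted nodes, any number of punctured nodes, and at most $\kappa n$ checks satisfies, for every $t$,
\begin{multline*}
\PB(G,\epsilon,t)\ge\PP\left(\sqrt VZ_1+cZ_2^+>\sqrt n\,(1-\epsilon-R)\right)\\
-\frac{C\ln n}{\sqrt n}.
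\end{multline*}
In particular, for fixed $\delta\in(0,1)$, the bounds~\eqref{main} and~\eqref{theta} hold uniformly over such graphs with $\PB(G,\epsilon,t)\le\delta$.
\end{theorem}
\begin{proof}
Let $R_0:=\min\{\epsilon,1-\epsilon\}/2$.
If $R<R_0$, the probability on the right-hand side is $O(1/n)$.
If $R>1-R_0$, fewer than $k$ bits are received with probability $1-O(1/n)$.
In both cases the inequality holds for large $C$.

Otherwise Theorem~\ref{general} applies with $D\ge\kappa^{-3/2}\sqrt n$.
Let $\xi:=|\bar S|-k$.
Given $\xi=x$, the erased set is uniform.
Decoding fails with certainty if $x<0$.
If $x\ge0$, it fails with probability at least $Q(x/(c\sqrt n))-O(\ln n/\sqrt n)$, for some $c=c(\epsilon,\kappa)>0$.
Taking $Z_2$ independent of $\xi$, we obtain
\begin{equation*}
\PB(G,\epsilon,t)\ge\PP(\xi<c\sqrt n\,Z_2^+)-O(\ln n/\sqrt n).
\end{equation*}
By the Berry--Esseen theorem, replacing $\xi$ by $n(1-\epsilon-R)-\sqrt{nV}Z_1$ changes this probability by $O(1/\sqrt n)$.
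This proves the inequality.

Define $\theta(\delta)$ by $\PP(\sqrt VZ_1+cZ_2^+>\theta(\delta))=\delta$.
This tail function is continuous and strictly decreasing, so that~\eqref{main} follows.
Each of the inequalities $Z_2^+\ge0$ and $Z_2^+\ge Z_2$ is strict with probability $1/2$.
The tail is therefore strictly larger everywhere than those of $\sqrt VZ_1$ and $\sqrt VZ_1+cZ_2$, which gives~\eqref{theta}.
\end{proof}

For every fixed $\delta<1/2$, a sequence of graphs as in Theorem~\ref{rate} with block error probability at most $\delta$ thus satisfies
\begin{equation*}
\liminf_{n\to\infty}\,n(1-\epsilon-R)^2\ge(V+c^2)\,Q^{-1}(\delta)^2.
\end{equation*}
As the gap to capacity tends to zero, BP needs at least $1+c^2/V$ times the blocklength of an optimal code.

The order of $D$ in Theorem~\ref{general} is nearly best possible for $M=O(n)$.
An LT code recovers $k$ input bits by peeling from $k+O(\sqrt k\ln^2(k/\delta))$ independently generated output bits with probability at least $1-\delta$~\cite{Luby}.
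Take $n$ output bits as the transmitted nodes and the input bits as punctured nodes.
At any fixed rate, averaging gives a graph with $M=n$ and $\Pf(x)\le\delta$ for some $x=O(\sqrt n\ln^2(n/\delta))$.

Under optimal decoding, random linear codes need only a bounded overhead.
Theorems~\ref{general} and~\ref{unpunctured} show how many checks BP needs in order to imitate this, whichever code is used.

\begin{corollary}\label{checks}
For every $R_0\in(0,1/2]$ and $\delta<1/2$ there is $c'>0$ with the following property.
If a Tanner graph of rate $R\in[R_0,1-R_0]$ has $\Pf(x)\le\delta$ under BP, then
\begin{equation*}
M\ge c'\,n^{4/3}(x+1)^{-2/3}.
\end{equation*}
If, in addition, the graph has no punctured nodes, then
\begin{equation*}
\ln(eM/r)\ge c'\,n^{1/3}(x+1)^{-2/3}.
\end{equation*}
\end{corollary}
\begin{proof}
In either theorem, with $g=0$, the lower bound exceeds $\delta$ once $D/(x+1)$ exceeds a constant depending on $R_0$ and $\delta$.
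Hence $D=O(x+1)$.
Solving for $M$ and using $r\ge R_0n$ gives the two bounds.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}
BP on Tanner graphs with $O(n)$ checks does not attain the normal approximation of the BEC, for any choice of degrees, cycles, expurgation, puncturing and number of iterations.
The separation is asymptotic.
Our constant $c$ is far too small to give a useful numerical bound at practical blocklengths, and the best dispersion attainable by BP is not determined here.
We also do not know whether a superlinear but polynomial number of checks can attain the channel dispersion.
Inactivation rules which inspect the whole residual graph, and channels other than the BEC, are left for future work.

\end{document}
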